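# Mesh Grading and the Breakdown Point of Robust Mean Estimation for Imaging Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huber-type penalized splines over a fixed triangulation estimate a mean image while withstanding any minority of outlying images. We ask whether this guarantee survives local refinement. We consider $C^r$ splines of degree $d\ge 3r+2$, $r\ge1$, on triangulations with angles bounded below and a growing number of pixels per triangle. The errors have at most Cauchy tails, and the spline space approximates the mean. We show that the sup-norm bias stays bounded, uniformly in the penalty, for every contamination fraction below $1/2$ if and only if triangle areas vary subexponentially in the number of edges crossed. Thus geometric refinement, however mild, lowers the uniform breakdown point. For linear splines on nested squares with ratio $q$, an affine mean and a common symmetric error law, we bound this breakdown point by an explicit rational function of $q$. The bound is below 15% at $q=8$ and is exact for all large $q$.

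**Key words and phrases:** Breakdown point; Local refinement; Maximum bias; Penalized splines; Robust estimation; Triangulation.

## 1. Introduction

Samples of medical images often contain corrupted scans, and the regions of interest have irregular shapes. Long, Cao, Kepplinger and Wang (in press) address both difficulties by minimizing a Huber loss over bivariate penalized splines on a triangulation, which gives their M-BPST estimator. Their theory assumes triangles of comparable size. Their implementation advice calls for finer triangles when the domain is intricate or the signal has localized features, and the economical way to follow it is to refine only where needed. Does doing so change the proportion of bad images that the estimator can tolerate?

One would expect not. Every image is observed at every pixel, so the clean images form the same majority in the smallest triangle as in the largest. Indeed, the breakdown point on each fixed triangulation is $1/2$. We show, however, that the bias under a fixed minority of outliers can diverge as the triangulation is refined.

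Robust functional means have been studied by Lima et al. (2019) and Kalogridis and Van Aelst (2023), and on multidimensional domains by Kalogridis et al. (2026). Cattaneo et al. (2024) give a sup-norm theory for partitioning M-estimators on quasi-uniform partitions. These works concern rates and inference under a specified sampling model. Maximum bias goes back to Huber (1964). For a fixed regression design, He et al. (1990), Ellis and Morgenthaler (1992) and Mizera and Müller (1999) relate breakdown to the share of a fitted function's absolute mass that the outliers can carry. With whole images as outliers, that criterion gives $1/2$ regardless of the mesh.

The closest work on meshes concerns least squares. The $L_2$ projection is sup-norm bounded for univariate splines with arbitrary knots (Shadrin, 2001), and for Lagrange elements on suitably graded triangulations (Crouzeix and Thomée, 1987; Diening et al., 2021). The latter results allow geometric refinement. Oswald (2008) showed that boundedness fails for linear splines on nested squares whose angles degenerate. We are not aware of corresponding results under contamination.

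We make three contributions. First, we bound the maximum bias from above and below in terms of one function of the triangulation. Second, we deduce a necessary and sufficient condition for the breakdown point to remain $1/2$ under refinement. Third, we compute the breakdown point exactly for linear splines on strongly graded nested squares, with the angles held fixed.

The mechanism resembles a lever. Where the error of the fit changes sign, the clean images offer little resistance. If the error changes sign in every triangle in a sufficiently generic way, its zero curves tie the polynomial pieces together. Outliers can then convert a bounded error on a large triangle into a large error on a small one.

Section 2 sets up the problem, and Sections 3 and 4 state the results. Section 5 gives a remedy, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2. Models and Estimation Methods

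Let $z_1,\dots,z_N$ be the points of a square lattice of spacing $\delta$ in a closed domain $\Omega\subset\mathbb R^2$. A clean image has law $P$ and satisfies
$$Y_j=\mu(z_j)+e_j,\qquad j=1,\dots,N,$$
with arbitrary dependence among the errors. We write $f_j=f(z_j)$ and $\|f\|_N=N^{-1}\sum_j|f_j|$.

### 2.1. The M-BPST Estimator

Let $\triangle$ be a triangulation of $\Omega$. A triangle $\tau$ has longest edge $|\tau|$ and area $A_\tau$. Let $\mathbb P_d$ be the polynomials of degree at most $d$, and let $\mathbb S=\mathbb S_d^r(\triangle)$ be the $C^r$ functions with pieces in $\mathbb P_d$. The roughness penalty is given by
$$\mathcal E(g,\phi)=\sum_\tau\int_\tau\operatorname{tr}(\nabla^2g\,\nabla^2\phi).$$
From $n$ images, the M-BPST estimator minimizes $\sum_{i,j}\rho(Y_{ij}-g_j)+(h/2)\mathcal E(g,g)$ over $\mathbb S$, where $\rho$ is the Huber loss with constant $k$.

Put $\psi(x)=\max\{-1,\min(x/k,1)\}$ and $\lambda=h/(knN)$. A *fit* to an image law $F$ is a solution $g\in\mathbb S$ of
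$$\frac1N\sum_j\mathbb E_F\{\psi(g_j-Y_j)\}\phi_j+\lambda\mathcal E(g,\phi)=0\qquad\text{for all }\phi\in\mathbb S.\tag{2.1}$$
The M-BPST estimator is the fit to the empirical law.

### 2.2. Maximum Bias and Mesh Grading

For $0<\epsilon<1/2$, put $\eta=1-2\epsilon$. The maximum bias $\mathcal B(\epsilon,\lambda)$ is the supremum of $\|g-\mu\|_\infty$ over all fits to laws $(1-\epsilon)P+\epsilon H$, with $H$ arbitrary.

When $\triangle$, $\delta$ and $P$ vary with $n$, the *uniform breakdown point* is
$$\epsilon^*=\sup\Big\{\epsilon\in(0,1/2):\ \limsup_{n}\,\sup_{\lambda\ge0}\mathcal B_n(\epsilon,\lambda)<\infty\Big\},\qquad \sup\emptyset=0.$$
The supremum over $\lambda$ covers data-driven penalties.

Two triangles are adjacent if they share an edge. Let $\operatorname{dist}(\tau,\tau')$ be the resulting graph distance, and define
$$G(\kappa)=\max_{\tau,\tau'\in\triangle}\frac{A_{\tau'}}{A_\tau}\,e^{-\kappa\operatorname{dist}(\tau,\tau')},\qquad \gamma=\inf\Big\{\kappa>0:\sup_nG_n(\kappa)<\infty\Big\}.$$
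We call $\gamma$ the *grading exponent*. It vanishes for quasi-uniform triangulations, and whenever area ratios grow at most polynomially with distance. It is positive under geometric refinement.

## 3. Asymptotic Robustness of the Estimator

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Omega,\theta,d,r,k,\sigma$ and may change between occurrences. We use the following assumptions.

**(A1)** $\Omega$ is a fixed connected polygon with Lipschitz boundary. All angles of $\triangle$ are at least $\theta>0$, and $\delta\le c\min_\tau|\tau|$ for a sufficiently small $c$.

**(A2)** $r\ge1$ and $d\ge3r+2$.

**(A3)** $\|\mu\|_\infty\le\sigma$, $\mathbb E\psi(e_j)=0$, and $\Pr(|e_j|>t)\le\sigma/t$ for all $j$ and $t>0$.

**(A4)** Some $s\in\mathbb S$ satisfies $\|s-\mu\|_\infty\le k/4$ and $\lambda|\mathcal E(s,\phi)|\le\eta\|\phi\|_N$ for all $\phi\in\mathbb S$.

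Assumption (A1) restricts the shapes of the triangles but allows their sizes to vary. Assumption (A2) includes the choice $(r,d)=(1,5)$ of Long et al., and (A3) admits Cauchy and slash errors.

Assumption (A4) is needed only for the lower bound. It holds when $\mu$ is affine, and its second part is void when $\lambda=0$. By (2.1), it also holds whenever $\eta\le1/4$ and the fit to $P$ is uniformly within $k\eta$ of $\mu$.

**Theorem 1.** *(Maximum bias) Suppose that (A1)–(A3) hold.*

*(i) For every $\lambda\ge0$,*
$$\mathcal B(\epsilon,\lambda)\le C\eta^{-3}G(c\eta).$$

*(ii) If also (A4) holds, $\eta\le c$ and $\delta\le c\sqrt\eta\,\min_\tau|\tau|$, then for all $\tau,\tau'\in\triangle$,*
$$\mathcal B(\epsilon,\lambda)\ge c\min\left\{\frac{A_{\tau'}}{A_\tau}e^{-C\sqrt\eta\,\operatorname{dist}(\tau,\tau')},\ \frac{\eta A_\tau^2}{\lambda}\right\}-\frac k4.$$
*In particular, $\mathcal B(\epsilon,0)\ge cG(C\sqrt\eta)-k/4$. An error of this size is produced by a contamination $H$ concentrated on one image, under which the fit is unique.*

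**Theorem 2.** *(Breakdown point) Suppose that (A1)–(A3) hold along a sequence with $\delta/\min_\tau|\tau|\to0$ and $\min_{s\in\mathbb S}\|s-\mu\|_\infty\le k/4$. Then*
$$c\gamma^2\le\tfrac12-\epsilon^*\le C\gamma.$$
*Hence $\epsilon^*=1/2$ if and only if $\gamma=0$. The same holds if $\epsilon^*$ is defined with $\lambda=0$ only.*

**Remark 1.** On the quasi-uniform triangulations assumed by Long et al., Theorem 1(i) bounds the bias by a multiple of $(1-2\epsilon)^{-3}$, whatever the mesh size and penalty. The loss when $\gamma>0$ is not caused by a shortage of data, since the number of pixels in every triangle tends to infinity.

**Remark 2.** A vanishing penalty need not prevent the loss. Suppose that $\triangle$ contains triangles $\tau_0,\dots,\tau_J$ with $|\tau_i|\asymp2^{-i}$ and $\operatorname{dist}(\tau_0,\tau_i)\le Ci$, as in dyadic refinement toward a point. For $\lambda\le1$, apply Theorem 1(ii) with $\tau'=\tau_0$, $\tau=\tau_i$ and $4^i\asymp\min(4^J,\lambda^{-1/3})$. This gives
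$$\mathcal B(\epsilon,\lambda)\ge c\eta\,\{\min(4^J,\lambda^{-1/3})\}^{1-C\sqrt\eta}-k/4.$$
For fixed small $\eta$, the bias therefore diverges whenever $J\to\infty$ and $\lambda\to0$.

## 4. An Exact Breakdown Point

Theorem 2 leaves open whether the loss can be large. For linear splines we can compute it on the nested-square triangulations used by Oswald (2008).

Let $\Omega=[-1,1]^2$, fix $q>1$, and draw the squares $S_l=\{z:\|z\|_\infty=q^{-l}\}$, $l=0,\dots,J$. Join corresponding corners of consecutive squares, and join the corners of $S_J$ to the origin. Cut each trapezoid by a diagonal so that the triangulation is invariant under quarter turns. Its smallest angle depends only on $q$. Define
$$\beta_q=\frac{3q(q^2+1)^2}{2(q^2-q+1)(q^4+2q^3+2q+1)},\qquad\epsilon_q=\frac{\beta_q}{1+\beta_q}.$$

**Theorem 3.** *(Nested squares) Let $\mathbb S=\mathbb S_1^0(\triangle)$, so that the penalty vanishes. Assume (A3), with $\mu$ affine and all $e_j$ having one fixed symmetric law. If $J\to\infty$ and $\delta q^J\to0$, then $\epsilon^*\le\epsilon_q$ for every $q>1$. There is an absolute constant $q_0$ such that $\epsilon^*=\epsilon_q$ for all $q\ge q_0$.*

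**Remark 3.** We have $\epsilon_2=25/62\approx0.403$, $\epsilon_4\approx0.253$ and $\epsilon_8\approx0.148$. Since $\epsilon_q\sim3/(2q)$, every sufficiently small positive number is the uniform breakdown point of linear splines on some sequence of triangulations with angles bounded below.

## 5. Implementation

The population threshold also governs finite samples. Suppose that $n-n_0$ images are independent draws from $P$, and that the other $n_0$ are arbitrary and may depend on them. Let $\widehat{\mathcal B}_n$ be the supremum of the sup-norm error of M-BPST over these $n_0$ images and over $h\ge0$.

**Corollary 1.** *In the setting of Theorem 2 or 3, let $n_0/n\to\epsilon\in(0,1/2)$ and $\log N=o(n)$. If $\epsilon<\epsilon^*$, then $\widehat{\mathcal B}_n=O_p(1)$. If $\epsilon>\epsilon^*$, then $\widehat{\mathcal B}_n\to\infty$ in probability along a subsequence.*

Under (A1)–(A3), the loss can be avoided by robustifying before smoothing:

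1. Compute the Huber location estimate at each pixel.
2. Fit a polynomial of degree $d$ to these values on each triangle by least squares.
3. Use the Bernstein coefficients of these polynomials as coefficients in the stable local basis of Section S1.

By (S.3), the first step is bounded by $C/\eta$ under any $\epsilon$-contamination of $P$. By (S.1) and stability of the basis, the other two steps form a sup-norm bounded linear map that reproduces $\mathbb S$. The resulting estimator has uniform breakdown point $1/2$ for every grading.

## 6. Conclusion and Discussions

The triangulation affects the robustness of M-BPST as well as its accuracy. Under the conditions of Theorem 2, subexponential grading is exactly what preserves the breakdown point $1/2$. These are worst-case, asymptotic statements. They do not say that the stripe or square artifacts simulated by Long et al. produce such errors.

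We have not determined the order of $1/2-\epsilon^*$ between $\gamma^2$ and $\gamma$, a numerical value of the loss for $C^1$ quintics, or whether equality in Theorem 3 holds for all $q>1$.

## Supplementary Material

### S1. Preliminaries

Write $\|f\|_U$ for the supremum of $|f|$ on a set $U$, and assign each pixel to one triangle containing it. By (A1), adjacent triangles have area ratio at most a constant $\Lambda$, and triangles sharing a vertex are at distance at most $C$. Riemann sums and equivalence of norms on $\mathbb P_d$ give
$$\frac1N\sum_{z_j\in\tau}|p_j|\asymp\int_\tau|p|\asymp A_\tau\|p\|_\tau,\qquad p\in\mathbb P_d.\tag{S.1}$$

We use the following theorem (Davydov and Schumaker, 2002; Lai and Schumaker, 2007, Chapter 11). For $d\ge3r+2$, the space $\mathbb S$ has a basis $\{B_\xi\}$ such that the coefficient of $B_\xi$ in a spline is a specified Bernstein coefficient of its piece on a triangle $\tau_\xi$. Moreover, $\|B_\xi\|_\infty\le C$, and $B_\xi$ vanishes on triangles at distance more than $C$ from $\tau_\xi$.

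Applying these coefficient functionals to the Lagrange interpolants of $f$ on the $\tau_\xi$ defines a linear projector $Q$ onto $\mathbb S$. With $U_\tau$ the union of triangles within distance $C$ of $\tau$,
$$\|Qf\|_\tau\le C\|f\|_{U_\tau},\qquad\|\nabla^2Qf\|_{L_2(\tau)}\le C\|\nabla^2f\|_{L_2(U_\tau)}.\tag{S.2}$$
For the second bound, subtract an affine $p$ with $\|f-p\|_{U_\tau}\le C|\tau|\,\|\nabla^2f\|_{L_2(U_\tau)}$, which exists by the Bramble–Hilbert lemma. Then use the first bound and the inverse inequality for polynomials.

Let $\Psi_j(t)=\mathbb E_P\psi(t-Y_j)$. This function is nondecreasing, $1/k$-Lipschitz, bounded by one, and zero at $\mu_j$. Assumption (A3) gives
$$|\Psi_j(t)-\operatorname{sgn}t|\le C/|t|.\tag{S.3}$$
Put $\beta=\epsilon/(1-\epsilon)$ and $\lambda'=\lambda/(1-\epsilon)$, so that $\eta\le1-\beta\le2\eta$. For $g\in\mathbb S$ define
$$L_g(\phi)=\frac1N\sum_j\Psi_j(g_j)\phi_j+\lambda'\mathcal E(g,\phi),\qquad\|L_g\|=\sup_{0\ne\phi\in\mathbb S}\frac{L_g(\phi)}{\|\phi\|_N}.$$

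**Lemma 1.** *For any law $P$, every fit to an $\epsilon$-contamination of $P$ satisfies $\|L_g\|\le\beta$. Conversely, if $\|L_g\|<\beta$, then $g$ is the unique fit for some point mass $H$.*

*Proof.* The first claim follows from (2.1) and $|\psi|\le1$. For the second, the Hahn–Banach theorem gives $L_g(\phi)=N^{-1}\sum_jf_j\phi_j$ with $\max_j|f_j|<\beta$. Then $g$ solves (2.1) when $H$ is the point mass at $y_j=g_j+kf_j/\beta$.

If $g'$ is another solution, subtract the equations and take $\phi=g-g'$. All terms are nonnegative, and $\psi$ is strictly increasing near $g_j-y_j$. Hence $g_j=g'_j$ for all $j$, and $g=g'$ by (S.1). ∎

Taking $\phi=g$ and using (S.3), we see that every contaminated fit satisfies
$$\eta\|g\|_N+\lambda'\mathcal E(g,g)\le C.\tag{S.4}$$

### S2. Proof of Theorem 1(i)

We localize (S.4) with a slowly varying weight, adapting a standard device from linear finite element theory (Nitsche and Schatz, 1974; Douglas et al., 1975).

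For $\varrho\le c$, each $z\in\Omega$ is the vertex of a cone $\Gamma\subset\Omega$ of radius $\varrho$ and fixed aperture. Sobolev's integral representation (Brenner and Scott, 2008, Chapter 4) gives
$$|g(z)|\le C\varrho^{-2}\int_\Gamma|g|+C\varrho\|\nabla^2g\|_{L_2(\Gamma)},\tag{S.5}$$
$$|\nabla g(z)|\le C\varrho^{-3}\int_\Gamma|g|+C\int_\Gamma\frac{|\nabla^2g(y)|}{|y-z|}\,dy.\tag{S.6}$$

Let $g$ be a contaminated fit, let $M=\|g\|_\infty=|g(z_0)|$, and put $b=(\lambda'M)^{1/4}$. If $b\ge1$, then (S.4) and (S.5) give $M\le C/\eta+CM^{1/2}$, which suffices. Assume therefore that $b<1$.

*Step 1: the weight.* Let $\ell_0$ be the continuous piecewise linear function whose value at a vertex is the largest $|\tau|$ there. Set
$$\ell=\max(\ell_0,b),\qquad T(z)=\inf\int ds/\ell,$$
where the infimum is over paths in $\Omega$ from $z_0$ to $z$.

Any $y,z\in\Omega$ are joined by a path of length at most $C|y-z|$, so $\ell$ is $C$-Lipschitz. For a small constant $c_0$, the condition $|y-z|\le c_0\ell(y)$ therefore implies $\ell(y)\asymp\ell(z)$ and $|T(y)-T(z)|\le1$.

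Take a smooth $\chi\ge0$, supported in the unit disc and equal to one near the origin. For $0<\kappa\le1$, define
$$\omega(z)=\frac{\int_\Omega e^{-\kappa T(y)}\chi[(z-y)/\{c_0\ell(y)\}]\,dy}{\int_\Omega\chi[(z-y)/\{c_0\ell(y)\}]\,dy}.$$
The denominator is at least $c\ell(z)^2$. On the support of the integrand, $e^{-\kappa T(y)}=e^{-\kappa T(z)}\{1+O(\kappa)\}$. Differentiating the ratio gives
$$\omega\asymp e^{-\kappa T},\qquad|\nabla^i\omega|\le C\kappa\,\omega\,\ell^{-i}\quad(i=1,2).$$
In particular, $|\omega-\omega_\tau|\le C\kappa\omega_\tau$ on $U_\tau$, where $\omega_\tau$ is the value at the centroid of $\tau$.

*Step 2: a weighted energy bound.* Put
$$V_0=\int\omega,\qquad V_1=\int\omega|g|,\qquad V_2=\int\omega|\nabla^2g|^2,$$
and take $\phi=Q(\omega g)$. On $\tau$ we have $\phi=\omega_\tau g+R_\tau$, where $R_\tau=Q\{(\omega-\omega_\tau)g\}$. By (S.2),
$$\|R_\tau\|_\tau\le C\kappa\omega_\tau\|g\|_{U_\tau},$$
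$$\|\nabla^2R_\tau\|_{L_2(\tau)}\le C\kappa\omega_\tau\big\||\nabla^2g|+\ell^{-1}|\nabla g|+\ell^{-2}|g|\big\|_{L_2(U_\tau)}.$$
Insert these bounds into $L_g(\phi)\le\beta\|\phi\|_N$. Using (S.1), (S.3) and the bounded overlap of the $U_\tau$, we get
$$(c\eta-C\kappa)V_1+c\lambda'V_2\le CV_0+C\kappa\lambda'\int\omega\big(|\nabla^2g|^2+\ell^{-2}|\nabla g|^2+\ell^{-4}g^2\big).$$

Squaring (S.6) with $\varrho=c_0\ell(z)$, and applying Cauchy–Schwarz and Fubini, gives
$$\int\omega\ell^{-2}|\nabla g|^2\le CV_2+C\int\omega\ell^{-4}g^2.$$
Also $\lambda'\ell^{-4}g^2\le|g|$ by the choice of $b$. Taking $\kappa$ to be a small multiple of $\eta$, we obtain
$$\eta V_1+\lambda'V_2\le CV_0.\tag{S.7}$$

*Step 3: the mass of the weight.* Consider a path from $z_0$ with $\int ds/\ell\le t$, where $t\ge1$. We claim that, for any $\kappa'>0$, every point $y$ on it satisfies
$$\ell(y)^2\le CG(\kappa')e^{C\kappa't}\ell(z_0)^2.$$

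This is clear if $\ell(y)\le\ell(z_0)$. Otherwise, let $y'$ be the last point before $y$ with $\ell(y')=\ell(z_0)$. Between $y'$ and $y$ we have $\ell=\ell_0$. Moving from a triangle out of the union of triangles touching it adds at least $c$ to $\int ds/\ell_0$. Thus the triangles containing $y'$ and $y$ are at distance at most $Ct$, and the claim follows from the definition of $G$.

The Euclidean length of the path is at most $t$ times the maximum of $\ell$ along it. Consequently, for $t\ge0$ and $\kappa'\le1$,
$$\operatorname{area}\{T\le t\}\le CG(\kappa')(t+1)^2e^{C\kappa't}\ell(z_0)^2.$$
Choose $C\kappa'=\kappa/2$ and integrate against $\kappa e^{-\kappa t}dt$. This gives $V_0\le CV\ell(z_0)^2$, where $V=\eta^{-2}G(c\eta)$.

*Step 4: conclusion.* If $\ell(z_0)=\ell_0(z_0)$, then (S.1) and (S.7) give $M\le CV/\eta$. Otherwise $\ell(z_0)=b>0$, and (S.5) with $\varrho=c_0b$ gives
$$M\le CV/\eta+Cb\,(Vb^2/\lambda')^{1/2}=CV/\eta+C(VM)^{1/2}.$$
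Again $M\le CV/\eta$. Since $\|\mu\|_\infty\le\sigma$, the result follows. ∎

### S3. Splines Determined by Their Signs

Identify each triangle affinely with a fixed reference triangle.

**Lemma 2.** *Let $a_\tau>0$ have ratio at most $K_0$ on adjacent triangles. There are a spline $u\in\mathbb S$ and a compact set $\mathcal K\subset\mathbb P_d$ such that $u|_\tau/a_\tau\in\mathcal K$ for all $\tau$. Every member of $\mathcal K$ is irreducible of degree $d$, takes both signs on the reference triangle, and is nonzero at its vertices. The set $\mathcal K$ depends only on $d,r,\theta,K_0$.*

*Proof.* We first arrange the sign changes. For an edge $e$, let $x_e$ be the signed distance to its line, divided by its length. On each triangle containing $e$, choose barycentric coordinates with $b_3=0$ on $e$, and put $\zeta_e=(b_1b_2)^{r+1}x_e^r$. Set $\zeta_e=0$ elsewhere.

Each piece vanishes to order $r+1$ on its other two edges. The two pieces at an interior edge differ by a multiple of $x_e^{r+1}$. Hence $\zeta_e\in\mathbb S_{3r+2}^r(\triangle)\subset\mathbb S$.

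Let $u_0=\sum_e\pm a_e\zeta_e$, where $a_e=a_\tau$ for some triangle $\tau$ containing $e$. On each $\tau$,
$$u_0/a_\tau=(b_1b_2b_3)^r(c_1b_2b_3+c_2b_1b_3+c_3b_1b_2),\qquad|c_i|\asymp1.$$

To choose the signs, root a spanning tree of the adjacency graph at a triangle with a boundary edge. Assign that edge to the root, and assign to every other triangle the edge shared with its parent. Sign the unassigned edges arbitrarily. Working from the leaves to the root, sign each assigned edge so that the $c_i$ of its triangle do not all have the same sign. Then $u_0/a_\tau$ takes values at least $c$ and at most $-c$, near the midpoints of two edges.

We next make the pieces irreducible. After homogenization, polynomials that are reducible or have degree below $d$ become reducible ternary forms of degree $d$. These forms make up a proper algebraic subset. Thus some nonzero real polynomial $R$ on $\mathbb P_d$ vanishes on all such polynomials. Multiplying by the three vertex evaluations, we may assume that $R(p)=0$ also whenever $p$ vanishes at a vertex.

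Let
$$u=u_0+c'\sum_\xi X_\xi a_{\tau_\xi}B_\xi,$$
with $X_\xi$ independent and uniform on $[-1,1]$. For small $c'$, each $u|_\tau/a_\tau$ is bounded by $C$ and still takes values at least $c$ and at most $-c$.

Every $p\in\mathbb P_d$ belongs to $\mathbb S$, and its coefficients for the basis functions active on $\tau$ are at most $C\|p\|_\tau$. Hence the possible values of $u|_\tau/a_\tau$ contain a ball of radius $c$ whose center lies in a bounded set. It follows that $R(u|_\tau/a_\tau)$ is a polynomial of bounded degree in boundedly many $X_\xi$, with supremum norm at least $c$. By the multivariate Remez inequality,
$$\Pr\{|R(u|_\tau/a_\tau)|<t\}\le Ct^{1/\deg R}.$$

Each of these events is independent of the family of all but at most $D\le C$ of the others. The local lemma (Erdős and Lovász, 1975) states that such events can all be avoided if each has probability at most $1/(4D)$. This holds for a small constant $t$. The bounds on the values, together with $|R|\ge t$, define $\mathcal K$. ∎

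**Lemma 3.** *Let $u$ be as in Lemma 2. If $0<t\le c$ and $\delta\le ct|\tau|$, then every $\phi\in\mathbb P_d$ satisfies*
$$A_\tau\min_{x\in\mathbb R}\|\phi-xu\|_\tau\le\frac C{tN}\sum_{z_j\in\tau}|\phi_j|\,\mathbb I(\phi_ju_j\le0)+CtA_\tau\|\phi\|_\tau.$$
*The constants may also depend on $K_0$.*

*Proof.* Work on the reference triangle. By compactness, it suffices to treat $p=u|_\tau/a_\tau$ in a small compact neighborhood in $\mathcal K$ of a fixed $p_0$.

Since $p_0$ changes sign, it has infinitely many interior zeros. By irreducibility and Bézout's theorem, only finitely many are singular. Choose a regular one, and interchange the coordinates if necessary. The implicit function theorem gives an interior rectangle in which every nearby $p$ changes sign precisely across a graph $(x,y_p(x))$. These graphs are uniformly Lipschitz, depend continuously on $p$, and stay away from the top and bottom of the rectangle. Let $I$ be the middle third of its base.

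A polynomial in $\mathbb P_d$ that vanishes on the graph over $I$ is a scalar multiple of $p$, again by Bézout's theorem. Compactness gives
$$\min_{x\in\mathbb R}\|\phi-xp\|_\tau\le C\int_I|\phi(x,y_p(x))|\,dx.\tag{S.8}$$

For $x\in I$ and $v\in[t,2t]$, let $z^\pm$ be the pixels whose lattice cells contain $(x,y_p(x)\pm v)$. They lie in the rectangle, within $Ct$ of $(x,y_p(x))$, and $u$ has opposite signs at them.

Either $|\phi(x,y_p(x))|\le Ct\|\phi\|_\tau$, or $\phi$ has the same sign at both pixels and so disagrees with $u$ at one of them. In both cases,
$$|\phi(x,y_p(x))|\le Ct\|\phi\|_\tau+\sum_\pm|\phi(z^\pm)|\,\mathbb I\{\phi(z^\pm)u(z^\pm)\le0\}.$$
Integrate over $x$ and $v$. Each lattice cell has reference area at most $C/(NA_\tau)$, so (S.8) proves the lemma. ∎

### S4. Proofs of Theorem 1(ii), Theorem 2 and Corollary 1

*Proof of Theorem 1(ii).* We may assume that $A_{\tau'}\ge A_\tau$, since otherwise replacing $\tau'$ by $\tau$ increases the bound. Follow a shortest chain $\tau_0=\tau',\tau_1,\dots$ toward $\tau$, and stop at the first $\tau_m$ with $A_{\tau_m}\le A_\tau$. All triangles in this chain have area at least $A_\tau/\Lambda$.

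*Step 1: the amplitudes.* Let $\kappa=C_1\sqrt\eta\le1$, with $C_1$ chosen below, and let $K=6\Lambda^3$. For $\upsilon\in\triangle$, put
$$w_i=A_{\tau'}e^{-\kappa i},\qquad\pi_\upsilon=\sum_{i=0}^mw_iK^{-\operatorname{dist}(\upsilon,\tau_i)},\qquad a_\upsilon=\pi_\upsilon/A_\upsilon.$$
Adjacent $a_\upsilon$ have ratio at most $K\Lambda$, and $1\le a_{\tau_0}\le2$. With $\bar a=\max_ia_{\tau_i}$,
$$\bar a\ge\frac{A_{\tau'}}{A_\tau}e^{-\kappa\operatorname{dist}(\tau,\tau')},\qquad\frac{a_\upsilon}{A_\upsilon^2}\le\sum_i\frac{w_i}{A_{\tau_i}^3}6^{-\operatorname{dist}(\upsilon,\tau_i)}\le\frac{C\bar a}{A_\tau^2}.\tag{S.9}$$
The last step uses that at most $3^l$ triangles lie at distance $l$ from $\upsilon$.

Let $u$ be given by Lemma 2, and define
$$W(\phi)=\frac1N\sum_j|\phi_j|\,\mathbb I(\phi_ju_j\le0\text{ or }z_j\in\tau_0).$$

*Step 2: the lever inequality.* We claim that
$$W(\phi)\ge c\kappa^2\|\phi\|_N\qquad\text{for all }\phi\in\mathbb S.\tag{S.10}$$
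Let $x_\upsilon$ minimize $\|\phi-xu\|_\upsilon$ over $x$. By Lemma 3,
$$E:=\sum_\upsilon A_\upsilon\|\phi-x_\upsilon u\|_\upsilon\le CW(\phi)/t+Ct\|\phi\|_N.$$
Let $D_\upsilon$ be the largest $|x_\upsilon-x_{\upsilon'}|$ over triangles $\upsilon'$ adjacent to $\upsilon$. Evaluating $\phi$ at a common vertex, where $|u|\ge ca_\upsilon$, shows that $\sum_\upsilon\pi_\upsilon D_\upsilon\le CE$.

Fix $i$. Each $\upsilon\ne\tau_i$ has a neighbor $\upsilon^-$ one step closer to $\tau_i$, and $|x_\upsilon|\le|x_{\upsilon^-}|+D_\upsilon$. Each triangle serves as $\upsilon^-$ at most three times. Since $3/K\le1/2$, summation gives
$$\sum_\upsilon K^{-\operatorname{dist}(\upsilon,\tau_i)}|x_\upsilon|\le2|x_{\tau_i}|+2\sum_\upsilon K^{-\operatorname{dist}(\upsilon,\tau_i)}D_\upsilon.$$
Multiplying by $w_i$ and summing over $i$, we get
$$\sum_\upsilon\pi_\upsilon|x_\upsilon|\le2\sum_iw_i|x_{\tau_i}|+CE.$$

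Along the chain, $|x_{\tau_i}|\le|x_{\tau_{i-1}}|+D_{\tau_i}$ and $w_i\le\pi_{\tau_i}$. Hence
$$(1-e^{-\kappa})\sum_iw_i|x_{\tau_i}|\le w_0|x_{\tau_0}|+CE.$$
Moreover, $w_0|x_{\tau_0}|\le CA_{\tau_0}\|\phi\|_{\tau_0}+CE\le C\{W(\phi)+E\}$. Combining these bounds,
$$\|\phi\|_N\le C\sum_\upsilon\pi_\upsilon|x_\upsilon|+CE\le\frac C{\kappa t}W(\phi)+\frac{Ct}\kappa\|\phi\|_N.$$
Take $t$ to be a small multiple of $\kappa$, as the condition on $\delta$ permits. This proves (S.10).

*Step 3: the contaminated fit.* Let $g=s+\alpha u$, with $s$ from (A4) and
$$\alpha=c\min\{1,\eta A_\tau^2/(\lambda\bar a)\}.$$
For small $c$, we have $|\alpha u|\le k/4$ on $\tau_0$. The inverse inequality and (S.9) give
$$\lambda'\alpha|\mathcal E(u,\phi)|\le C\lambda\alpha\sum_\upsilon a_\upsilon\|\phi\|_\upsilon/A_\upsilon\le\eta\|\phi\|_N.$$
Also $\lambda'|\mathcal E(s,\phi)|\le2\eta\|\phi\|_N$ by (A4).

Consider a pixel counted in $W(\phi)$. If $\phi_j>0$, then $g_j\le\mu_j+k/2$, so $\Psi_j(g_j)\le1/2$. Symmetrically, $\Psi_j(g_j)\ge-1/2$ if $\phi_j<0$. At all other pixels we use $|\Psi_j|\le1$. Therefore
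$$L_g(\phi)\le(1+3\eta)\|\phi\|_N-W(\phi)/2\le(1-3\eta)\|\phi\|_N,$$
by (S.10), once $C_1$ is large enough.

Since $1-3\eta<\beta$, Lemma 1 makes $g$ the unique fit for a point mass $H$. Finally, $\|g-\mu\|_\infty\ge c\alpha\bar a-k/4$, and (S.9) gives the stated bound. ∎

*Proof of Theorem 2.* By Theorem 1(i), the bias is uniformly bounded when $c\eta>\gamma$. By Theorem 1(ii) with $\lambda=0$, it is unbounded when $\eta\le c$ and $C\sqrt\eta<\gamma$. Since $\gamma\le\log\Lambda$, these last two conditions hold for all $0<\eta\le c\gamma^2$. ∎

*Proof of Corollary 1.* Replace $P$ by the empirical law of the clean images. The function $\psi$ has total variation two. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the $\Psi_j(t)$ therefore change by $o_p(1)$, uniformly in $j$ and $t$. So does $\|L_g\|$, uniformly in $g$ and $\lambda'$.

For fixed $0<\epsilon_1<\epsilon<\epsilon_2<1/2$, Lemma 1 now gives
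$$\sup_\lambda\mathcal B_n(\epsilon_1,\lambda)\le\widehat{\mathcal B}_n\le\sup_\lambda\mathcal B_n(\epsilon_2,\lambda)$$
with probability tending to one. Both claims follow. ∎

### S5. Proof of Theorem 3

Subtracting $\mu$, we may assume that $\mu=0$. All $\Psi_j$ then equal one odd function $\Psi$. Lemma 1, (S.1), (S.3) and (S.4) remain valid, since they do not use (A2).

Ring $l$ is the region between $S_{l+1}$ and $S_l$. On it, define $x\in[0,1]$ by $\|z\|_\infty=q^{-l-1}(1-x+qx)$. Area projects to a fixed multiple of $q^{-2l}\nu(dx)$, where $\nu(dx)=(1-x+qx)dx$.

Put $\varphi(x)=q^2(1-x)-x$. Direct integration gives
$$I_q:=\int|\varphi|\,d\nu=\frac{(q^3+1)(q^4+2q^3+2q+1)}{6(q^2+1)^2},\qquad\beta_q=\frac{q^2+q}{4I_q}.$$
For any bounded odd $F$, pairing $x$ with $1-x$ gives
$$\int F(1-2x)\varphi\,d\nu=(q^2+q)\int_0^{1/2}F(1-2x)(1-2x)\,dx.\tag{S.11}$$

We may replace pixel sums by integrals as follows. If $F$ is monotone with $|F|\le1$, and $p,p'$ are affine, then
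$$\Big|\delta^2\sum_{z_j\in\tau}F(p_j)p'_j-\int_\tau F(p)p'\Big|=o(1)A_\tau\|p'\|_\tau\tag{S.12}$$
uniformly. Indeed, $F(p)$ is a constant plus a bounded mixture of indicators of half-planes.

*Breakdown for $\beta>\beta_q$.* For $a\ge0$, put
$$p(a)=I_q^{-1}\int\Psi\{a(1-2x)\}\varphi\,d\nu,\qquad v_a=\Psi\{a(1-2x)\}-p(a)\operatorname{sgn}\varphi.$$
Then $0\le p(a)\le\beta_q$ by (S.11), and $\int v_a\varphi\,d\nu=0$.

Let $g$ equal zero at the origin and $(-1)^la_l$ on $S_l$, where
$$a_l=\exp[J^{-1/2}\{\min(l,J-l)-J/4\}].$$
Let $f=(-1)^{l+1}p(a_l)\operatorname{sgn}\varphi$ on ring $l$, and let $f=0$ on the central square.

The ratios $a_{l+1}/a_l$ tend uniformly to one, and $\sup_t|\Psi(yt)-\Psi(t)|\to0$ as $y\to1$. Hence, for $0<l<J$, the function $\Psi(g)-f$ is within $o(1)$ in $L_1(\nu)$ of $(-1)^{l+1}v_{a_l}$ on ring $l$, and of $(-1)^lv_{a_l}$ on ring $l-1$.

The four hat functions at the corners of $S_l$ sum to $x$ on ring $l$ and to $1-x$ on ring $l-1$. The integral of their sum against $\Psi(g)-f$ is therefore a fixed multiple of
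$$\pm q^{-2l}\Big\{\int v_{a_l}\varphi\,d\nu+o(1)\Big\}=o(q^{-2l}).$$
By symmetry, the same bound holds for each of the four hat functions. It also holds at $l=0$, at $l=J$ and at the origin, because $a_0,a_1,a_{J-1},a_J\to0$.

Expand $\phi$ in hat functions and use (S.1) and (S.12). This gives
$$L_g(\phi)=N^{-1}\sum_jf_j\phi_j+o(1)\|\phi\|_N.$$
Thus $\|L_g\|\le\beta_q+o(1)<\beta$, while $\|g\|_\infty\to\infty$. Lemma 1 shows that $\epsilon^*\le\epsilon_q$.

*Stability for $\beta<\beta_q$ and large $q$.* In Steps 1 and 2, constants are absolute unless marked otherwise.

*Step 1: a segment inequality.* For real $a,b$, put $g_{a,b}=b(1-x)-ax$ and $\varphi_{a,b}=q^2b(1-x)-ax$. With $w_1=qx$ and $w_2=1-x$, define
$$H_i(a,b)=q^{-3}\int_0^1\{\operatorname{sgn}(g_{a,b})\varphi_{a,b}-\beta|\varphi_{a,b}|\}w_i\,dx,\qquad\Theta(a,b)=\frac{(a-b)^2}{|a|+|b|}.$$
By (S.11),
$$\vartheta:=H_1(1,1)+H_2(1,1)=q^{-3}I_q(\beta_q-\beta)>0.$$

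Write $H_1=H_0+R_1/q$ and $H_2=R_2/q$, where
$$H_0=b\int_0^1\operatorname{sgn}(g_{a,b})\,x(1-x)\,dx.$$
We claim that
$$H_0\ge(|b|-|a|)/8+\Theta/24.$$
If $ab<0$, this follows from $H_0=|b|/6$. Otherwise normalize $|a|+|b|=1$ and put $t=|b|$. Then $H_0=t^3-2t^4/3-t/6$, and
$$H_0-\frac{2t-1}8=\Big(t-\frac12\Big)^2\Big(\frac12+\frac t3-\frac{2t^2}3\Big)\ge\frac{(2t-1)^2}{24}.$$

The $R_i$ are even and positively homogeneous of degree one. Since $q\beta\le C$, they are bounded by $C(|a|+|b|)$. Their second derivatives near $(1,1)$ are bounded uniformly in $q$, because the integrands change form only at $x=b/(a+b)$ and $x=b/(b+a/q^2)$. Taylor's theorem near $\pm(1,1)$, and boundedness elsewhere, give
$$\big|R_i-\partial_aR_i(1,1)|a|-\partial_bR_i(1,1)|b|\big|\le C\Theta.$$

For large $q$, we conclude that
$$H_1\ge\alpha_1|b|+\alpha_2|a|+\Theta/48,\qquad H_2\ge\alpha_3|a|+\alpha_4|b|-C\Theta/q.\tag{S.13}$$
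Here $\alpha_1=1/8+O(1/q)$ and $\alpha_3,\alpha_4=O(1/q)$. Euler's identity gives $\sum_i\alpha_i=\vartheta$.

*Step 2: a ring inequality.* Given $g\in\mathbb S$, let $\phi^\circ\in\mathbb S$ equal $q^{2l}g$ on each $S_l$ and $q^{2J}g$ on the central square. Let $X_l$ and $Z_l$ be the averages of $|g|$ over the corners and the perimeter of $S_l$, respectively. Then $cX_l\le Z_l\le X_l$.

A ring has four triangles based on its outer square and four based on its inner square. Sweep each triangle by segments from its apex to its base. The area elements along these segments are proportional to $w_1dx$ and $w_2dx$, respectively, with the same factor. On a segment, $g=g_{a,b}$ and $\phi^\circ=q^{2l}\varphi_{a,b}$, where $b$ and $-a$ are the values of $g$ at the inner and outer ends.

Consider the eight numbers given by $g$ at the inner corners and $-g$ at the outer corners. Let $\varrho$ be their range and $M$ their largest modulus. The four triangles based on the outer square connect all eight corners. Hence the average of $\Theta$ over their segments is at least $c\varrho^2/M$.

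On every segment of the ring, $\Theta\le8\varrho^2/M$. Indeed, $|a|+|b|\ge M$ if $\varrho\le M/2$, and $\Theta\le2M$ in any case. For $q\ge q_0$, the $\Theta$ terms in (S.13) therefore have a nonnegative total.

Put $\Phi_l=\alpha_1X_l+\alpha_4Z_l$, which is nonnegative for large $q$. Since also $\alpha_1+\alpha_3>0$, there is $c_q>0$ such that
$$\begin{aligned}c_q\int_{\text{ring }l}\{\operatorname{sgn}(g)\phi^\circ-\beta|\phi^\circ|\}&\ge\alpha_1X_{l+1}+\alpha_2Z_l+\alpha_3X_l+\alpha_4Z_{l+1}\\&\ge\Phi_{l+1}-\Phi_l+\vartheta Z_l.\end{aligned}\tag{S.14}$$

*Step 3: summation.* Constants may now depend on $q,\beta,k,\sigma$. Let $g$ be a contaminated fit. Let $M_l$ be the supremum of $|g|$ on ring $l$, and let $M_J$ be that on the central square. The integral in (S.14) taken over the central square is at least $cM_J$.

Fix $l_0$ and put $\omega_l=e^{-\kappa|l-l_0|}$. Let $\phi\in\mathbb S$ equal $\omega_l\phi^\circ$ on $S_l$ and $\omega_J\phi^\circ$ on the central square. In $L_g(\phi)-\beta\|\phi\|_N\le0$, make three replacements on region $l$:

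- Replacing sums by integrals costs $o(1)\omega_lM_l$, by (S.12).
- Replacing $\phi$ by $\omega_l\phi^\circ$ costs $C\kappa\omega_lM_l$.
- Replacing $\Psi(g)$ by $\operatorname{sgn}g$ costs $C\omega_l(\kappa M_l+1/\kappa)$. To see this, note that $|g|\le\kappa\|g\|_\tau$ on at most a fraction $C\kappa$ of any triangle where $g\not\equiv0$, and apply (S.3) on the rest.

Together with (S.14), this gives
$$\sum_{l<J}\omega_l(\Phi_{l+1}-\Phi_l+\vartheta Z_l)+c\omega_JM_J\le\{C\kappa+o(1)\}\sum_l\omega_lM_l+C\kappa^{-2}.$$

Summation by parts bounds the terms in $\Phi$ below by $-\Phi_0-C\kappa\sum_l\omega_lM_l$, and $\Phi_0\le C$ by (S.4). Also $M_l\le C(Z_l+Z_{l+1})$ for $l<J$, and $Z_J\le M_J$. For a small fixed $\kappa$ and large $n$, it follows that
$$M_{l_0}\le\sum_l\omega_lM_l\le C.$$
Since $l_0$ is arbitrary, $\epsilon^*\ge\epsilon_q$. ∎

## References

Brenner, S. C. and Scott, L. R. (2008), *The Mathematical Theory of Finite Element Methods*, Springer, 3rd ed.

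Cattaneo, M. D., Feng, Y., and Shigida, B. (2024), "Uniform estimation and inference for nonparametric partitioning-based M-estimators," arXiv:2409.05715.

Crouzeix, M. and Thomée, V. (1987), "The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces," *Mathematics of Computation*, 48, 521–532.

Davydov, O. and Schumaker, L. L. (2002), "On stable local bases for bivariate polynomial spline spaces," *Constructive Approximation*, 18, 87–116.

Diening, L., Storn, J., and Tscherpel, T. (2021), "On the Sobolev and $L^p$-stability of the $L^2$-projection," *SIAM Journal on Numerical Analysis*, 59, 2571–2607.

Douglas, J., Dupont, T., and Wahlbin, L. (1975), "The stability in $L^q$ of the $L^2$-projection into finite element function spaces," *Numerische Mathematik*, 23, 193–197.

Ellis, S. P. and Morgenthaler, S. (1992), "Leverage and breakdown in $L_1$ regression," *Journal of the American Statistical Association*, 87, 143–148.

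Erdős, P. and Lovász, L. (1975), "Problems and results on 3-chromatic hypergraphs and some related questions," in *Infinite and Finite Sets*, North-Holland, 609–627.

He, X., Jurečková, J., Koenker, R., and Portnoy, S. (1990), "Tail behavior of regression estimators and their breakdown points," *Econometrica*, 58, 1195–1214.

Huber, P. J. (1964), "Robust estimation of a location parameter," *The Annals of Mathematical Statistics*, 35, 73–101.

Kalogridis, I., Nagy, S., and Cavazzutti, M. (2026), "Robust multidimensional location estimation from discretely sampled functional data," arXiv:2611.36467.

Kalogridis, I. and Van Aelst, S. (2023), "Robust optimal estimation of location from discretely sampled functional data," *Scandinavian Journal of Statistics*, 50, 411–451.

Lai, M.-J. and Schumaker, L. L. (2007), *Spline Functions on Triangulations*, Cambridge University Press.

Lima, I. R., Cao, G., and Billor, N. (2019), "M-based simultaneous inference for the mean function of functional data," *Annals of the Institute of Statistical Mathematics*, 71, 577–598.

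Long, Y., Cao, G., Kepplinger, D., and Wang, L. (in press), "Robust mean signal estimation and inference for imaging data," *Statistica Sinica*, doi:10.5705/ss.202024.0402.

Mizera, I. and Müller, C. H. (1999), "Breakdown points and variation exponents of robust M-estimators in linear models," *The Annals of Statistics*, 27, 1164–1177.

Nitsche, J. A. and Schatz, A. H. (1974), "Interior estimates for Ritz–Galerkin methods," *Mathematics of Computation*, 28, 937–958.

Oswald, P. (2008), "A counterexample concerning the $L_2$-projector onto linear spline spaces," *Mathematics of Computation*, 77, 221–226.

Shadrin, A. Yu. (2001), "The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture," *Acta Mathematica*, 187, 59–137.
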